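# When Sup-Norm Penalized Composite Quantile Regression Is Exactly Median Regression: Thresholds for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive sup-norm penalized composite quantile regression (ASCQR) admits predictors in whole groups, so its fits can be large. This paper asks whether a large fit still uses its $K$ quantile levels. We show that all $K$ intercepts can merge, and the estimator is then exactly a penalized median regression. We consider Gaussian designs and a fixed number $K\ge3$ of equally spaced levels. For $o(n/\log n)$ groups and symmetric, strictly unimodal errors, under mild moment and growth conditions, the collapse has a sharp threshold in the number of coefficients that are not tied at their group maximum. With normal errors and $K=5$ the threshold is $0.778n$, whatever the covariance, the signal and the adaptive weights. Two further results hold for all response vectors simultaneously. First, if $p\ge(1-a_0/K)n$ for a small absolute constant $a_0$, every unpenalized or lightly penalized fit collapses, and the order $1/K$ is optimal. Second, a weakly correlated group much larger than $n$ forces the collapse once its penalty falls below the sharp fraction $\sqrt{3/(K+2)}$ of the level that guarantees its exclusion.

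Keywords: Composite quantile regression, Gaussian comparison, grouped variables, median regression, sup-norm.

## 1. Introduction

Suppose that $n$ observations follow the linear model

$$y_i=\mathbf x_i^T\boldsymbol\beta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which the $p$ predictors are divided into $G$ groups of sizes $p_1,\dots,p_G$. Composite quantile regression (CQR) (Koenker, 1984; Zou and Yuan, 2008) gains efficiency over median regression by fitting $K$ parallel quantile planes. For grouped predictors, Bang and Jhun (2013) introduced the ASCQR estimator, which minimizes

$$\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-b_k-\mathbf x_i^T\boldsymbol\beta)+\sum_{j=1}^G\lambda_j\|\boldsymbol\beta_{(j)}\|_\infty,\qquad \tau_k=\frac{k}{K+1}.\tag{1.2}$$

Here $\rho_\tau(t)=t(\tau-I(t<0))$, and their penalty levels $\lambda_j=n\lambda\|\hat{\boldsymbol\beta}^{CQR}_{(j)}\|_\infty^{-\gamma}$ come from an unpenalized pilot fit. Groups of size one give the adaptive lasso penalized CQR (ALCQR). Their two-stage method (TSCQR) applies ALCQR to the groups that ASCQR retains.

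Since $\sum_k\rho_{\tau_k}(t)=K|t|/2$, restricting (1.2) to $b_1=\dots=b_K$ gives

$$\frac K2\sum_{i=1}^n|y_i-b-\mathbf x_i^T\boldsymbol\beta|+\sum_{j=1}^G\lambda_j\|\boldsymbol\beta_{(j)}\|_\infty.\tag{1.3}$$

This is the sup-norm penalized median regression of Bang and Jhun (2012), with the same weights. We say that a solution of (1.2) *collapses* if its $K$ intercepts are equal. A collapsed solution minimizes (1.3), and every minimizer of (1.3) then also minimizes (1.2). The sup-norm admits whole groups and produces large fits, so it is natural to ask when the composite estimator is simply the earlier one.

The existing theory does not address this question. In fixed dimension the intercepts converge to distinct quantiles, and the high-dimensional theory of Gu and Zou (2020) concerns sparse fits. For $p$ proportional to $n$, El Karoui *et al.* (2013) and Thrampoulidis *et al.* (2018) characterized the error of M-estimators. Bai *et al.* (2021) found that a single fitted quantile is biased toward the center. The closest work is Zhou *et al.* (2020), who analyzed an $\ell_1$-penalized composite loss in the proportional regime. They placed its kinks at the error quantiles instead of optimizing them, so the kinks cannot merge.

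For Gaussian designs and fixed $K\ge3$, we answer the question in three settings. With symmetric, strictly unimodal errors and $o(n/\log n)$ groups, we find the sharp threshold, uniformly over the weights. For $p$ near or above $n$ and a small penalty, we show that the collapse holds for every response vector. For a weakly correlated group much larger than $n$, we find the sharp penalty level at which it occurs. To our knowledge, exact equality of these estimators has not been established before.

Several tools come from elsewhere. The dual variables are regression rank scores (Gutenbrunner and Jurečková, 1992). Lemma 2 describes the residuals in a way that Bellec and Shen (2022) obtained for smooth losses and strongly convex penalties; neither assumption holds here. Its proof combines Gordon's (1985) inequality, a localized form of the Wasserstein bound of Montanari and Zhou (2022), and a union bound over tuning parameters in the manner of Miolane and Montanari (2021). The pooling of adjacent levels resembles that in sorted-$\ell_1$ penalization (Hu and Lu, 2022). The proof of Theorem 3 is a net argument of Kashin's (1977) type.

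Section 2 gives the sharp threshold, and Section 3 gives the results that hold for every response. Section 4 evaluates the constants, Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Collapse of the ASCQR Estimator

### 2.1. The dual variables

Throughout, $K\ge3$ is fixed, $\mathbf X$ is the design matrix, and $\|\mathbf u\|_n=n^{-1/2}\|\mathbf u\|$. We allow any $(\lambda_1,\dots,\lambda_G)\in[0,\infty)^G$ and any solution $(\hat{\mathbf b},\hat{\boldsymbol\beta})$ of (1.2). Put $e_i=y_i-\mathbf x_i^T\hat{\boldsymbol\beta}$.

By optimality, there are $a_{ik}\in[0,1]$ such that

$$a_{ik}=1\ \text{ if }e_i>\hat b_k,\qquad a_{ik}=0\ \text{ if }e_i<\hat b_k,\qquad\sum_ia_{ik}=n(1-\tau_k).\tag{2.1}$$

Moreover, with $S_i=\sum_ka_{ik}$ and $\psi_i=S_i-K/2$, the vector $\mathbf X^T\boldsymbol\psi$ is a subgradient of the penalty at $\hat{\boldsymbol\beta}$. In particular,

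$$\|\mathbf X_{(j)}^T\boldsymbol\psi\|_1\le\lambda_j,\quad\text{with equality if }\hat{\boldsymbol\beta}_{(j)}\neq\mathbf 0.\tag{2.2}$$

Note that $|\psi_i|\le K/2$ and $\sum_i\psi_i=0$. Let $\hat d$ be the fraction of *interpolated* observations, that is, those with $e_i\in\{\hat b_1,\dots,\hat b_K\}$. For $0\le k\le K$, define

$$\Delta_k=\frac1n\sum_i\min(S_i,k)-\sum_{l\le k}(1-\tau_l)=\sigma_k-\frac1n\sum_i(k-S_i)_+,\qquad\sigma_k=\frac{k(k+1)}{2(K+1)}.$$

**Theorem 1. (Finite-sample criteria)** *For any data, the following hold.*

*(a) The intercepts satisfy $\hat b_1\le\dots\le\hat b_K$. If $\hat b_k=\hat b_l$, then $\hat d\ge|k-l|/(K+1)$.*

*(b) We have $\Delta_0=\Delta_K=0$ and $\Delta_k\ge0$, with $\Delta_k=0$ whenever $\hat b_k<\hat b_{k+1}$. Also $\|\boldsymbol\psi\|_n^2\le K(K+2)/12$.*

*(c) If $\|\boldsymbol\psi\|_n^2<K/4$, the solution collapses.*

### 2.2. Theoretical properties

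We use three conditions, in which $p$, $G$, $\Sigma$ and $\boldsymbol\beta^*$ may depend on $n$.

**Condition 1.** The $\mathbf x_i$ are i.i.d. $N(\mathbf 0,\Sigma)$, with $\Sigma$ positive definite.

**Condition 2.** The errors are i.i.d. from a fixed distribution $F$ and are independent of the design. They have a finite mean and an even density that is strictly decreasing on $(0,\infty)$.

**Condition 3.** $G\log n=o(n)$, and $p$, $\|\boldsymbol\beta^*\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $n^C$ for a constant $C$.

Let $\hat N$ count the *untied* coefficients, that is, those with $|\hat\beta_{jl}|<\|\hat{\boldsymbol\beta}_{(j)}\|_\infty$. This count determines $\hat d$ up to a negligible error.

**Lemma 1.** *Under Conditions 1 and 2, almost surely every solution satisfies*

$$\min(\hat N,n)\le n\hat d\le\hat N+G+K.$$

*This also holds for $K=1$. If all $\lambda_j=0$ and $p<n$, then $p\le n\hat d\le p+K$.*

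Let $H$ be a distribution function whose density is even and strictly decreasing on $(0,\infty)$. Define $x_K(H)>0$ and $\kappa_K(H)$ by

$$\int_0^1H\{x_K(1-2t/K)\}\,dt=\frac K{K+1},\qquad\kappa_K(H)=2H(x_K)-1.\tag{2.3}$$

The integral increases strictly from $1/2$ to $1$, so $x_K$ is unique. The value $\kappa_K(H)$ does not depend on the scale of $H$. Write $\hat r=\|\Sigma^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\|$, and let $F_r$ be the convolution of $F$ with $N(0,r^2)$.

**Theorem 2. (Sharp threshold)** *Assume Conditions 1–3 and fix $\eta>0$. With probability tending to one, the following hold simultaneously for all $(\lambda_1,\dots,\lambda_G)$ and all solutions.*

*(a) If $\hat d\ge\kappa_K(F_{\hat r})+\eta$, the solution collapses.*

*(b) If $\hat d\le\kappa_K(F_{\hat r})-\eta$, it does not collapse. If also $\hat d\ge\eta$, then $\hat{\boldsymbol\beta}$ is not the slope of any minimizer of (1.3).*

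*The threshold always satisfies $(K-1)/(K+1)<\kappa_K(F_{\hat r})<K/(K+1)$. For normal errors it is the constant $\kappa_K(\Phi)$.*

Since the statement is simultaneous, it covers the adaptive weights and any rule for choosing $\lambda$. By Lemma 1, we may replace $\hat d$ with $\min(\hat N/n,1)$. Thus the quantile levels become tied when too many coefficients are untied.

For the pilot estimator, equivariance lets us take $\Sigma=I$, $\boldsymbol\beta^*=\mathbf 0$ and $G=1$. Theorem 2 and Lemma 1 then give the following.

**Corollary 1.** *Assume Conditions 1 and 2, and let $p/n\to\kappa\in(0,1)$. With probability tending to one, unpenalized CQR and median regression have the same solutions if $\kappa>K/(K+1)$. For normal errors, they have the same solutions if $\kappa>\kappa_K(\Phi)$ and no common slope if $\kappa<\kappa_K(\Phi)$.*

## 3. Collapse for Every Response

The next result makes no assumption on the response, which may even be chosen after the design is seen.

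**Theorem 3. (Nearly square or wide designs)** *There is an absolute constant $a_0>0$ with the following property. Put $\delta=a_0/K$, and assume Condition 1 and $p\ge(1-\delta)n$. With probability tending to one, every solution of (1.2) collapses, for every $\mathbf y\in R^n$, every grouping, and all penalty levels with*

$$\|\Sigma^{-1}\|\sum_j\lambda_j^2\le\delta^8n^2.$$

In particular, unpenalized CQR and median regression are then the same function of $\mathbf y$. The theorem also covers ALCQR with data-dependent weights that satisfy the bound. The order $1/K$ is optimal: by Theorem 1(a) and Lemma 1, CQR almost surely does not collapse when $p+K<\{1-2/(K+1)\}n$.

For one large group, no small-penalty assumption is needed and the constants are sharp. Here $p>n$, so the weights must come from some other pilot; any choice is allowed. With $Z\sim N(0,1)$, define

$$\Lambda_j=p_j\sqrt{\frac{nK(K+2)}{6\pi}},\qquad\vartheta_K^2=\frac{3K}{K+2}\,E\min\left\{\frac{Z^2}{x_K(\Phi)^2},1\right\}.$$

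**Theorem 4. (One large group)** *Assume Condition 1. Suppose that the covariance matrix $\Sigma_{jj}$ of group $j$ has unit diagonal and that $n\|\Sigma_{jj}\|/p_j\to0$. Fix $\eta\in(0,1)$. With probability tending to one, the following hold simultaneously for all penalty levels and all solutions.*

*(a) If $\lambda_j\ge(1+\eta)\Lambda_j$, then $\hat{\boldsymbol\beta}_{(j)}=\mathbf 0$ for every $\mathbf y$.*

*(b) If $\lambda_j\le(1-\eta)\sqrt{3/(K+2)}\,\Lambda_j$, the solution collapses for every $\mathbf y$. If $\lambda_j\ge(1+\eta)\sqrt{3/(K+2)}\,\Lambda_j$ and the other penalty levels are large enough, there is a $\mathbf y$ for which no solution collapses.*

*(c) Suppose also that Conditions 2 and 3 hold and the errors are normal. The solution collapses if $\lambda_j\le(1-\eta)\vartheta_K\Lambda_j$. It does not collapse if $\lambda_j\ge(1+\eta)\vartheta_K\Lambda_j$ and $\hat{\boldsymbol\beta}_{(j)}\ne\mathbf 0$.*

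The first assertion of (b) uses only Theorem 1 and the inequality in (2.2). It therefore also holds for ALCQR, and for the second stage of TSCQR when group $j$ is retained. In these cases $\lambda_j$ is replaced by the sum of the individual penalty levels in the group.

## 4. Numerical Values

Table 1 evaluates the constants from their defining formulas. No simulation is involved.

Table 1: Collapse thresholds

| $K$ | $x_K(\Phi)$ | $\frac{K-1}{K+1}$ | $\kappa_K(\Phi)$ | $\frac K{K+1}$ | $\vartheta_K$ | $\sqrt{3/(K+2)}$ |
|---|---|---|---|---|---|---|
| 3 | 1.032 | 0.500 | 0.698 | 0.750 | 0.952 | 0.775 |
| 5 | 1.221 | 0.667 | 0.778 | 0.833 | 0.964 | 0.655 |
| 9 | 1.448 | 0.800 | 0.852 | 0.900 | 0.941 | 0.522 |
| 19 | 1.739 | 0.900 | 0.918 | 0.950 | 0.879 | 0.378 |

Bang and Jhun (2013) used $K=5$. For this value, under the assumptions of Theorem 4(c), a large group is asymptotically excluded above $\Lambda_j$, while the fit is a median regression below $0.964\Lambda_j$. A fit that contains the group and has not collapsed is thus confined to a window of under 4% in $\lambda_j$.

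Their simulations have $n=100$ and $p\le27$. At most 32 observations are then interpolated, so a collapse cannot occur there.

## 5. Concluding Remarks

For Gaussian designs, the advantage of CQR over median regression vanishes exactly once the fit is large enough. This does not conflict with the oracle property, which concerns fits of fixed size.

Three limitations remain. Only Theorem 1 is free of assumptions on the design. Theorem 2 allows $o(n/\log n)$ data-dependent weights, so it does not give the sharp threshold for a second stage with order $n$ separate weights. Finally, the constant $a_0$ from our proof is very small, and Theorem 3 determines only the order in $K$.

## 6. Proofs of the Theorems

We write "w.h.p." for "with probability tending to one". We put $\mathbf X=\mathbf W\Sigma^{1/2}$, where $\mathbf W$ has independent standard normal entries.

**Proof of Theorem 1:**

By (2.1), $\#\{e_i<\hat b_k\}\le n\tau_k\le\#\{e_i\le\hat b_k\}$. This gives (a).

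We always have $\min(S_i,k)\ge\sum_{l\le k}a_{il}$, so $\Delta_k\ge0$. The values $\Delta_0=\Delta_K=0$ follow from (2.1). If $\hat b_k<\hat b_{k+1}$, then each $i$ has either $a_{i1}=\dots=a_{ik}=1$ or $a_{i,k+1}=\dots=a_{iK}=0$. Hence equality holds and $\Delta_k=0$.

For $s\in[0,K]$, linear interpolation of $s^2$ between the integers gives

$$s^2\le(2K-1)s-2\sum_{k=1}^{K-1}\min(s,k),\tag{6.1}$$

with equality at the integers. The uniform law on $\{0,\dots,K\}$ has all $\Delta_k=0$ and variance $K(K+2)/12$. Averaging (6.1) over the $S_i$ completes (b).

For (c), suppose that $\hat b_k<\hat b_{k+1}$, and let $I=\{i:e_i\le\hat b_k\}$. Then $\alpha=|I|/n$ equals $(k+f)/(K+1)$ for some $f\in[0,1]$. Put $P=(k+f)(K+1-k-f)$. We have $S_i\le k$ on $I$, $S_i\ge k$ off $I$, and $\Delta_k=0$. Therefore

$$-\frac1n\sum_{i\in I}\psi_i=\alpha\Big(\frac K2-k\Big)+\sigma_k=\frac{P-f(1-f)}{2(K+1)}.$$

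As $\boldsymbol\psi$ has mean zero, the square of the left side is at most $\alpha(1-\alpha)\|\boldsymbol\psi\|_n^2$. Hence $\|\boldsymbol\psi\|_n^2\ge\{P-f(1-f)\}^2/(4P)$.

For $k=1$,

$$\{P-f(1-f)\}^2-KP=fK(K-3)+f^2\{(K-2)^2+K\}\ge0,$$

and the case $k=K-1$ is symmetric. For the other $k$, we have $P\ge2(K-1)$, so $(P-1/4)^2\ge P(P-1/2)\ge KP$. Thus $\|\boldsymbol\psi\|_n^2\ge K/4$ in every case. $\square$

**Proof of Lemma 1:**

Let $I$ be the set of interpolated observations. The pattern of zero groups, tied coordinates and their signs confines $\hat{\boldsymbol\beta}$ to a subspace of dimension at most $\hat N+G$. Hence $\mathbf y_I$ lies in one of finitely many subspaces of dimension at most $\hat N+G+K$, all determined by $\mathbf X$. Given $\mathbf X$, the response has a density, and the upper bound follows.

Let $J$ index the untied coefficients, so that $\mathbf X_J^T\boldsymbol\psi=\mathbf 0$. Suppose that $|I|<\min(\hat N,n)$. Off $I$, the $\psi_i$ take values in a fixed finite set.

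For fixed $I$, $J$ and $\boldsymbol\psi_{I^c}\ne\mathbf 0$, the vector $\mathbf X_{I^c,J}^T\boldsymbol\psi_{I^c}$ is nondegenerate normal and independent of $\mathbf X_{I,J}$. It lies in the row space of $\mathbf X_{I,J}$ with probability zero. So $\boldsymbol\psi_{I^c}=\mathbf 0$, which is already impossible when $K=1$.

The rows of $\mathbf X_{I,J}$ are linearly independent, so $\boldsymbol\psi=\mathbf 0$. By Theorem 1(c) the solution collapses. But then $|\psi_i|=K/2$ off $I$, a contradiction.

Without a penalty, the same arguments apply with $J$ containing all $p$ coordinates. $\square$

The main probabilistic step is the following lemma.

**Lemma 2.** *Assume Conditions 1–3. There is a constant $B$ such that, for each $\eta>0$, the following holds w.h.p. for all penalty levels, solutions and dual vectors with $\|\boldsymbol\psi\|_n\ge1/2$. For some $c\in[0,B(1+\hat r)]$,*

$$\sup_t\Big|\frac1n\sum_iI(e_i+c\psi_i\le t)-F_{\hat r}(t)\Big|\le\eta.$$

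**Proof:**

We use Gordon's inequality in the following form (Gordon, 1985; Thrampoulidis *et al.*, 2015). Let $\mathbf g\in R^n$ and $\mathbf h\in R^p$ be independent standard normal vectors. Let $\mathbf v_a$, $\mathbf u_{a'}$ and $\phi(a,a')$ depend continuously on indices that range over compact sets. Then

$$P\Big\{\min_a\max_{a'}(\mathbf u_{a'}^T\mathbf W\mathbf v_a+\phi)<t\Big\}\le2P\Big\{\min_a\max_{a'}(\|\mathbf v_a\|\mathbf g^T\mathbf u_{a'}+\|\mathbf u_{a'}\|\mathbf h^T\mathbf v_a+\phi)\le t\Big\}.$$

Transposing and changing signs gives the corresponding bound for the upper tail of $\max_{a'}\min_a$.

Write $\mathbf u^\uparrow$ for the increasing rearrangement of $\mathbf u$, and $\langle\mathbf u,\mathbf v\rangle_n=\mathbf u^T\mathbf v/n$. Rearrangement is 1-Lipschitz. We condition on $\boldsymbol\varepsilon$ and fix a small $\zeta\in(0,1)$.

*Step 1: A reference vector.* For $\theta\in[0,1]$, put $\mathbf z_\theta=\theta\boldsymbol\varepsilon+(1-\theta)\mathbf g$ and $\mathbf m_\theta=E_{\mathbf g}\mathbf z_\theta^\uparrow$. We claim that

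$$\sup_\theta E_{\mathbf g}\|\mathbf z_\theta^\uparrow-\mathbf m_\theta\|_n^2\to_p0.\tag{6.2}$$

By Jensen's inequality, it suffices to match $\mathbf z_\theta$ closely with a permutation of a copy built from an independent $\mathbf g'$. Divide the indices with $|\varepsilon_i|\le L$ into finitely many bins, within which the $\varepsilon_i$ differ by at most $1/L$. Match $\mathbf g$ and $\mathbf g'$ by rank inside each bin, and by index elsewhere.

Normal empirical laws converge in mean squared Wasserstein distance. So the expected cost is at most $2L^{-2}+2n^{-1}\#\{|\varepsilon_i|>L\}+o(1)$. Letting $L\to\infty$ proves (6.2).

Let $H_\theta$ be the law of $\theta\varepsilon+(1-\theta)Z$. By (6.2) and the law of large numbers for the pairs $(\varepsilon_i,g_i)$, the empirical law of $\mathbf m_\theta$ approaches $H_\theta$ in the bounded Lipschitz metric, uniformly in $\theta$.

*Step 2: Two comparisons.* Fix $\theta$ and a nonempty compact set $T\subset\{\mathbf v:|\|\mathbf v\|-(1-\theta)|\le\zeta/2\}$. Put $w=n^{-1/2}E\max_T\mathbf h^T\mathbf v\ge0$. By (6.2) and Gaussian concentration, outside probability $4e^{-\zeta^2n/8}$ we have

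$$\|\mathbf g\|_n\le2,\qquad\|\mathbf z_\theta^\uparrow-\mathbf m_\theta\|_n\le\zeta,\qquad\big|n^{-1/2}\max_T(-\mathbf h^T\mathbf v)-w\big|\le\zeta.\tag{6.3}$$

We claim that, outside probability $16e^{-\zeta^2n/8}$,

$$\|(\theta\boldsymbol\varepsilon+\mathbf W\mathbf v)^\uparrow-\mathbf m_\theta\|_n\le w+4\zeta\quad\text{for all }\mathbf v\in T,\tag{6.4}$$

$$\min_{\mathbf v\in T}\langle\mathbf u,\theta\boldsymbol\varepsilon+\mathbf W\mathbf v\rangle_n\le\langle\mathbf u^\uparrow,\mathbf m_\theta\rangle_n-w+4\zeta\quad\text{whenever }\|\mathbf u\|_n=1.\tag{6.5}$$

For (6.4), consider $\min_{\mathbf v,\boldsymbol\xi}\max_{\|\mathbf u\|=1}\mathbf u^T(\theta\boldsymbol\varepsilon+\mathbf W\mathbf v-\boldsymbol\xi)$. The minimum is over $\mathbf v\in T$ and $\|\boldsymbol\xi^\uparrow-\mathbf m_\theta\|_n\ge w+4\zeta$, with $\boldsymbol\xi$ in a ball whose radius we then let tend to infinity. This value is zero if (6.4) fails. On (6.3), its Gordon counterpart satisfies

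$$\min_{\mathbf v,\boldsymbol\xi}\big\{\big\|\theta\boldsymbol\varepsilon+\|\mathbf v\|\mathbf g-\boldsymbol\xi\big\|+\mathbf h^T\mathbf v\big\}\ge\sqrt n\{(w+4\zeta)-2\zeta-(w+\zeta)\}=\zeta\sqrt n.$$

For (6.5), consider $\max_{\|\mathbf u\|=1}\min_T\{\mathbf u^T(\theta\boldsymbol\varepsilon+\mathbf W\mathbf v)-(\mathbf u^\uparrow)^T\mathbf m_\theta\}$. By the rearrangement inequality, its counterpart is at most $\sqrt n(3\zeta-w)$ on (6.3). Gordon's inequality now gives both claims.

*Step 3: All weights at once.* For $\mathbf M=(M_1,\dots,M_G)$, define

$$T_{\theta,\mathbf M}=\big\{\mathbf v=\Sigma^{1/2}(\theta\boldsymbol\beta^*-\boldsymbol\alpha):\ \|\boldsymbol\alpha_{(j)}\|_\infty\le M_j\text{ for all }j,\ \ |\|\mathbf v\|-(1-\theta)|\le\zeta/2\big\}.$$

On this set, $\theta\boldsymbol\varepsilon+\mathbf W\mathbf v=\theta\mathbf y-\mathbf X\boldsymbol\alpha$. Let $\theta\in[0,1]$ and $M_j\in[0,3n^C]$ range over grids of mesh $n^{-C'}$, where $C'$ is a large constant. There are $e^{O(G\log n)}=e^{o(n)}$ such sets. So w.h.p. (6.4) and (6.5) hold for all the nonempty ones.

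Given a solution, put $\hat\theta=1/(1+\hat r)$, $\tilde{\mathbf e}=\hat\theta\mathbf e$ and $\mathbf u=\boldsymbol\psi/\|\boldsymbol\psi\|_n$. Round $\hat\theta$ to a grid point $\theta$. Round $\hat\theta\|\hat{\boldsymbol\beta}_{(j)}\|_\infty$, which is at most $2n^C$, up to a grid point $M_j$. The choice $\boldsymbol\alpha=\hat\theta\hat{\boldsymbol\beta}$ then gives a point of $T_{\theta,\mathbf M}$.

The subgradient condition shows that $\hat{\boldsymbol\beta}$ minimizes $\boldsymbol\psi^T(\mathbf y-\mathbf X\boldsymbol\beta)$ over the box $\{\|\boldsymbol\beta_{(j)}\|_\infty\le\|\hat{\boldsymbol\beta}_{(j)}\|_\infty\text{ for all }j\}$. W.h.p., $\|\mathbf X\|$ and $\|\mathbf y\|$ are bounded by a power of $n$, so for large $C'$ rounding costs at most $\zeta$. Thus (6.4) and (6.5) give

$$\|\tilde{\mathbf e}^\uparrow-\mathbf m_\theta\|_n\le w+5\zeta,\qquad\langle\mathbf u,\tilde{\mathbf e}\rangle_n\le\langle\mathbf u^\uparrow,\mathbf m_\theta\rangle_n-w+5\zeta.\tag{6.6}$$

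By (2.1), a single permutation sorts both $\mathbf u$ and $\tilde{\mathbf e}$. Hence $\langle\mathbf u,\tilde{\mathbf e}\rangle_n=\langle\mathbf u^\uparrow,\tilde{\mathbf e}^\uparrow\rangle_n$, and this is nonnegative because $\mathbf u$ has mean zero. Since $|u_i|\le K$, (6.6) gives $w\le5+K(E|\varepsilon|+2)$ w.h.p. Expanding the square and using (6.6) again,

$$\|(\tilde{\mathbf e}+w\mathbf u)^\uparrow-\mathbf m_\theta\|_n^2\le(w+5\zeta)^2-2w(w-5\zeta)+w^2=20w\zeta+25\zeta^2.$$

Take $c=w/(\hat\theta\|\boldsymbol\psi\|_n)$. By Step 1, the empirical law of $\hat\theta(\mathbf e+c\boldsymbol\psi)$ is arbitrarily close to $H_{\hat\theta}$ in the bounded Lipschitz metric when $\zeta$ is small. The laws $H_\theta$ form a weakly compact family of continuous laws, so the distribution functions are also uniformly close. Rescaling by $1+\hat r$ proves the lemma. $\square$

**Proof of Theorem 2:**

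*Step 1: Bounds on the threshold.* Each $H_\theta$ has an even density that is strictly decreasing on $(0,\infty)$. Indeed, $F$ is a mixture of centered uniform laws, and the normal probability of $[x-a,x+a]$ is strictly decreasing in $|x|$.

For such a law $H$, put $c^*=2x_K(H)/K$. Equation (2.3) gives $H(x_K)>\tau_K$, which is the lower bound on $\kappa_K$. The function $H(c^*t)-1/2-t/(K+1)$ is strictly concave on $t\ge0$ and vanishes at zero. By (2.3), it integrates to zero over $[K/2-1,K/2]$. It is therefore negative at $K/2$, which is the upper bound.

*Step 2: Reduction to a deterministic sequence.* If $\|\boldsymbol\psi\|_n<1/2$, the solution collapses by Theorem 1(c). Every observation that is not interpolated then has $|\psi_i|=K/2$. So $\hat d\ge1-K^{-2}>K/(K+1)$, and the theorem holds for such solutions.

For the remaining solutions, work on the events of Lemmas 1 and 2, with the tolerance in Lemma 2 tending slowly to zero. Suppose that the theorem fails on these events for infinitely many $n$, and choose a failing data set and solution for each. Multiply $\mathbf e$, $\hat{\mathbf b}$ and $c$ by $\hat\theta$, and call the results $\mathbf e$, $\mathbf b$ and $c_n$.

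Along a subsequence, $\hat\theta\to\theta$ and $c_n\to c\in[0,B]$. The empirical distribution function $H_n$ of $z_i=e_i+c_n\psi_i$ converges uniformly to $H=H_\theta$. Also $\kappa_K(F_{\hat r})\to\kappa_K(H)$.

Put $s_k=k-(K+1)/2$ and $\mu_k=b_k+c_ns_k$. By (2.1), observation $i$ is interpolated exactly when $z_i$ lies in one of the nonoverlapping intervals $[\mu_k-c_n/2,\mu_k+c_n/2]$. If $c=0$, it follows that $\hat d\to0$. Theorem 1(a) then excludes a collapse, and the theorem does not fail.

So let $c>0$, and write $[t]$ for $t$ truncated to $[-1/2,1/2]$. Then (2.1) gives

$$\psi_i=\sum_k\Big[\frac{z_i-\mu_k}{c_n}\Big],\qquad\Delta_k=\sum_{l\le k}\{\tau_l-A_n(\mu_l)\},\qquad A_n(\mu)=\int_{-1/2}^{1/2}H_n(\mu+c_nt)\,dt.\tag{6.7}$$

*Step 3: The limiting intercepts.* Define $A$ as in (6.7), with $(H,c)$ in place of $(H_n,c_n)$. The function $A-1/2$ is odd, strictly increasing, and concave on $[0,\infty)$. Thus $q(s)=A^{-1}\{1/2+s/(K+1)\}$ is odd and is convex for $s\ge0$. Put

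$$b_k^\circ=\operatorname{sign}(s_k)\{q(|s_k|)-c|s_k|\}_+,\qquad\mu_k^\circ=b_k^\circ+cs_k,\qquad\Delta_k^\circ=\sum_{l\le k}\{\tau_l-A(\mu_l^\circ)\}.$$

Since $q(s)-cs$ is convex and vanishes at zero, $b_k^\circ$ is nondecreasing in $k$. Its zeros form a central block, which may be empty. The summands of $\Delta_k^\circ$ are antisymmetric, vanish outside this block, and are nonnegative in its left half. Hence

$$\Delta_k^\circ\ge0,\qquad\Delta_K^\circ=0,\qquad\Delta_k^\circ(b_{k+1}^\circ-b_k^\circ)=0.$$

By Theorem 1(b), the same relations hold for $\Delta_k$ and $b_k$. Summation by parts gives

$$\sum_k\{A_n(\mu_k)-A(\mu_k^\circ)\}(b_k-b_k^\circ)=-\sum_{k<K}\{\Delta_k(b_{k+1}^\circ-b_k^\circ)+\Delta_k^\circ(b_{k+1}-b_k)\}\le0.$$

Now $A_n(\mu_k)=A(b_k+cs_k)+o(1)$ uniformly. Each product $\{A(b_k+cs_k)-A(b_k^\circ+cs_k)\}(b_k-b_k^\circ)$ is nonnegative, and their sum is $o(\max_k|b_k-b_k^\circ|)$. Apply this to the index attaining the maximum. As $A$ is strictly increasing, we obtain $b_k\to b_k^\circ$ for all $k$. Consequently,

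$$\Delta_k\to\Delta_k^\circ,\qquad\hat d\to d(c)=\sum_k\{H(\mu_k^\circ+c/2)-H(\mu_k^\circ-c/2)\}.$$

*Step 4: The two sides of the threshold.* By (2.3), $A(cs_K)-\tau_K$ has the sign of $c-c^*$.

If $c\ge c^*$, then all $b_k^\circ=0$ and $d(c)=2H(Kc/2)-1$. This equals $\kappa_K(H)$ at $c^*$ and is larger for $c>c^*$. When $c>c^*$, we also have $\Delta_k^\circ\ge\Delta_1^\circ>0$ for $1\le k<K$. By Theorem 1(b), the solution then collapses for all large $n$.

If $c<c^*$, then $b_K^\circ=-b_1^\circ>0$, so there is no collapse for large $n$. The average of $H$ over the last interval is $\tau_K$, as it is over the longer interval $[x_K-c^*,x_K]$. The last interval therefore ends before $x_K$. By symmetry, $d(c)<\kappa_K(H)$.

It remains to compare the slopes when $0<c<c^*$. The first and last intervals have the same mass $\pi_0>0$ and belong to different intercepts. So at most $\{d(c)-\pi_0+o(1)\}n$ residuals equal any one intercept. Residuals tied at any other value have equal $z_i$, so there are only $o(n)$ of them.

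If $\hat{\boldsymbol\beta}$ were the slope of a minimizer of (1.3), Lemma 1 with $K=1$ would give at least $\min(\hat N,n)\ge n\hat d-G-K$ equal residuals. This is impossible for large $n$. Thus the theorem cannot fail along the subsequence. $\square$

**Proof of Theorem 3:**

We choose $a_0$ so that $\delta\le a_0$ is small enough for each inequality below.

Let $\mathbf W_1$ consist of the first $\lceil(1-\delta)n\rceil$ columns of $\mathbf W$. The kernel $\mathcal E$ of $\mathbf W_1^T$ is a uniformly distributed subspace of dimension $q\le\delta n$. We may represent it as the range of an $n\times q$ standard normal matrix $\Gamma$.

The extreme singular values of an $n\times m$ standard normal matrix, $m\le n$, lie within $\sqrt n\pm(\sqrt m+t)$ outside probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). So w.h.p. the smallest singular value of $\mathbf W_1$ is at least $\delta\sqrt n/3$, and those of $\Gamma/\sqrt n$ lie in $[1/2,2]$.

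Suppose that some solution does not collapse. Then $\|\boldsymbol\psi\|_n\ge1/2$, and $\Delta_k=0$ for some $1\le k<K$. Note that $\Delta_k=\sigma_{K-k}-n^{-1}\sum_i(S_i-k)_+$ as well. Hence there is a $k$ with $1\le k\le K/2$ such that

$$\frac1n\sum_i(|\psi_i|-K/2+k)_+\ge\sigma_k\ge\frac{k^2}{2K}.$$

Put $\omega=2k/K$, $\mathbf u=\boldsymbol\psi/\|\boldsymbol\psi\|_n$ and $M=K/(2\|\boldsymbol\psi\|_n)$. The last display gives

$$\|\mathbf u\|_\infty\le M\le\min(4/\omega^2,K),\qquad\#\{i:(1-\omega)M<|u_i|\le M\}\ge\omega n/4.\tag{6.8}$$

By (2.2) and the bound on the penalty levels, $\|\mathbf W^T\boldsymbol\psi\|\le\delta^4n$. Hence $\mathbf u$ is within $6\delta^3\le\delta^2$ of $\mathcal E$ in the norm $\|\cdot\|_n$.

Fix a $\delta^2$-net of $\{\mathbf a\in R^q:1/3\le\|\mathbf a\|\le3\}$ with at most $(7/\delta^2)^q\le\delta^{-3\delta n}$ points. Some net point satisfies $\|\mathbf u-\Gamma\mathbf a\|_n\le3\delta^2$. For this point,

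$$\#\{i:|u_i-(\Gamma\mathbf a)_i|>\delta\}\le9\delta^2n.\tag{6.9}$$

For each fixed net point, the entries of $\Gamma\mathbf a$ are i.i.d. normal with standard deviation in $[1/3,3]$. We use this fact twice.

First, put $M_0=\frac14\sqrt{\log(1/\delta)}$. Each entry exceeds $M_0+1$ in absolute value with probability at least $\sqrt\delta$. By Chernoff's bound, at least $\sqrt\delta n/2$ entries do so, outside probability $e^{-\sqrt\delta n/8}$. W.h.p. this holds over the whole net. Then (6.9) gives $M>M_0$, and (6.8) gives $\omega\le2/\sqrt{M_0}\le1/6$.

Second, round $M$ up to a multiple $M'$ of $\delta$, and note that $\delta\le\omega\le\omega M'$. By (6.8) and (6.9), at least $\omega n/8$ entries of $\Gamma\mathbf a$ have absolute value in $[(1-3\omega)M',(1+\omega)M']$. Let $\varphi$ be the standard normal density. For fixed $(\mathbf a,\omega,M')$ with $M'\ge M_0$ and $\omega\le1/6$, one entry does so with probability at most

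$$24\,\omega M'\varphi(M'/6)\le\omega\delta^{1/2000}.$$

By the binomial tail bound, the probability that $\omega n/8$ entries do so is at most

$$(8e\,\delta^{1/2000})^{\omega n/8}\le\delta^{\omega n/32000}\le\delta^{4\delta n}.$$

The last step uses $\omega\ge2\delta/a_0$ and $a_0\le1/64000$. The number of pairs $(\omega,M')$ does not depend on $n$. A union bound over these pairs and the net shows that w.h.p. no such solution exists. $\square$

**Proof of Theorem 4:**

Let $\|\cdot\|_*$ be an $L$-Lipschitz norm on $R^m$, let $\Gamma$ be an $n\times m$ standard normal matrix, and let $\mathbf g\sim N(\mathbf 0,I_m)$. Gordon (1985) showed that the expected minimum and maximum of $\|\Gamma^T\mathbf u\|_*$ over unit vectors $\mathbf u$ lie within $L\sqrt n$ of $E\|\mathbf g\|_*$. Both are $L$-Lipschitz functions of $\Gamma$.

Apply this to $\|\mathbf v\|_*=\|\Sigma_{jj}^{1/2}\mathbf v\|_1$. Here $E\|\mathbf g\|_*=p_j\sqrt{2/\pi}$ and $L\sqrt n\le(np_j\|\Sigma_{jj}\|)^{1/2}=o(p_j)$. By Gaussian concentration, w.h.p. and uniformly in $\mathbf u\in R^n$,

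$$\|\mathbf X_{(j)}^T\mathbf u\|_1=\{1+o(1)\}\,\Lambda_j\,\frac{\|\mathbf u\|_n}{\sqrt{K(K+2)/12}}.\tag{6.10}$$

Part (a) follows from (6.10), (2.2) and Theorem 1(b). The first assertion of (b) follows in the same way from Theorem 1(c).

For the second assertion, let $y_i=-1$ on a set $I$ of size $\lfloor n/(K+1)\rfloor+1$, and $y_i=0$ elsewhere. Put $\psi_i=-K/2$ on $I$ and $\psi_i=K|I|/\{2(n-|I|)\}$ off $I$. Then $\sum_i\psi_i=0$ and $\|\boldsymbol\psi\|_n^2\to K/4$.

By (6.10), this vector satisfies the inequality in (2.2) for group $j$. It does so for the other groups when their penalty levels are large. It therefore certifies that $(b,\boldsymbol\beta)=(0,\mathbf 0)$ minimizes (1.3). Since $|I|>n\tau_1$, moving $b_1$ alone to $-1$ strictly lowers (1.2). Hence no solution collapses.

For (c), use the subsequence argument and the notation of Theorem 2, with $H$ normal. If $c>0$, then (6.7) gives

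$$\|\boldsymbol\psi\|_n^2\to V(c)=4\int_0^{K/2}t\{1-H(z_c(t))\}\,dt,$$

where $z_c(t)=b_k^\circ+ct$ for $|t-s_k|<1/2$. On $[c^*,\infty)$ we have $z_c(t)=ct$, so $V$ is decreasing there. Moreover,

$$V(c^*)=\frac{\vartheta_K^2K(K+2)}{12}\ge\{1-\kappa_K(\Phi)\}\frac{K^2}4>\frac14.$$

We claim that $V(c)\ge V(c^*)$ for $0<c<c^*$. Put $D(t)=H(c^*t)-H(z_c(t))$. On each cell $|t-s_k|<1/2$ with $s_k>0$, the function $D$ changes sign at most once, from negative to positive. Its integral over the cell is

$$\int H(c^*t)\,dt-\max\Big\{\tau_k,\int H(ct)\,dt\Big\}\ge0.$$

Hence $\int tD(t)\,dt\ge0$ on the cell. If some $s_k=0$, then $D\ge0$ on $[0,1/2]$. Summing over the cells proves the claim.

If $c=0$, then $\hat d\to0$. So all $\Delta_k=0$ for large $n$, and all but $o(n)$ of the $S_i$ are integers. By (6.1), $\|\boldsymbol\psi\|_n^2\to K(K+2)/12$. This limit is at least $V(c^*)$, because (6.1) also applies to the limiting law at $c^*$, for which $\Delta_k^\circ\ge0$.

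Now suppose that $\lambda_j\le(1-\eta)\vartheta_K\Lambda_j$. By (2.2) and (6.10), $\limsup\|\boldsymbol\psi\|_n^2<V(c^*)$. So either $\|\boldsymbol\psi\|_n<1/2$ or $c>c^*$, and both imply a collapse.

Finally, suppose that $\lambda_j\ge(1+\eta)\vartheta_K\Lambda_j$ and $\hat{\boldsymbol\beta}_{(j)}\ne\mathbf 0$. Equality in (2.2) gives $\liminf\|\boldsymbol\psi\|_n^2>V(c^*)$. Then $c<c^*$, and there is no collapse. $\square$
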